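# Extended Justified Representation in Rank Aggregation with Many Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social welfare function (SWF) merges weighted rankings of $m$ candidates into one ranking. Lederer (2025) showed that each input ranking of weight $\alpha$ can be made to agree with the output on $\lfloor\alpha N\rfloor$ of the $N=\binom m2$ pairs of candidates, and asked whether extended justified representation (EJR) is attainable too. We settle this question for both standard versions of EJR when $m$ exceeds a very large absolute constant. We give an SWF that keeps Lederer's guarantee for all $m$ and, for large $m$, extends it to groups with no additive loss. Every group of weight $\alpha$ that agrees on $k$ pairs has a member who agrees with the output on at least $\lfloor\alpha k\rfloor$ pairs. If $\alpha\le\frac12$, some member even obtains $\lfloor\alpha N\rfloor$, however diverse the group is. In contrast, the version of EJR taken literally from committee voting is unsatisfiable for large $m$, even up to a small constant fraction of all pairs. The corresponding core can therefore be empty.

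## 1 Introduction

Suppose that a leaderboard ranks AI models by combining hundreds of weighted benchmarks. Each benchmark has a tiny weight, but the coding benchmarks together may carry 60% of the total and order most pairs of models in the same way. A proportional leaderboard should reflect such a family of similar rankings almost as well as a single ranking of weight 60%.

Lederer, Peters, and Wąs (2024) proposed to measure representation by the *utility* of an input ranking: the number of pairs of candidates that it orders as the output does. With $m$ candidates, there are $N=\binom m2$ pairs. The main theorem of Lederer (2025) states that the Proportional Sequential Borda rule gives every input ranking of weight $\alpha$ a utility of at least $\lfloor\alpha N\rfloor$. This property is called *unanimous proportional justified representation (uPJR)*.

However, uPJR may promise nothing once the weight of a ranking is spread over many slight variations of it. Lederer gives two guarantees for groups, but neither restores the lost utility. The first, sPJR, counts the pairs on which the output agrees with *some* member, and this member may change from pair to pair. The second bounds the average utility of a group by roughly $\alpha N/4$ from below. In committee voting, this problem is addressed by *extended justified representation (EJR)* and by core stability (Aziz et al. 2017). Lederer leaves open whether these can be achieved for rankings.

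**Our Contribution.** We answer the EJR question for all $m\ge m_0$. The constant $m_0$ is absolute, so it depends neither on the number of input rankings nor on their weights. It is very large, and we do not optimize it. For $m\ge m_0$, we prove the following.

- Every profile admits a ranking for which every group of weight $\alpha$ has a member with utility at least $\min\{\lfloor\alpha N\rfloor,\lceil N/2\rceil\}$ (Theorem 1). No agreement within the group is needed, and the cap $\lceil N/2\rceil$ cannot be raised by even one.
- Our main result is that a single SWF, the *Max-Level rule*, gives this guarantee and also satisfies *agreement-EJR*: a group of weight $\alpha$ that agrees on $k$ pairs has a member with utility at least $\lfloor\alpha k\rfloor$ (Theorem 2). The case $k=N$ is uPJR, which the rule satisfies for every $m$.
- The literal translation of EJR, *cohesiveness-EJR*, asks for utility $\ell$ whenever a group of weight $\ell/N$ agrees on $\ell$ pairs. The Max-Level rule meets this demand up to a factor of $0.82$ (Corollary 1). However, for some constant $\delta>0$, no SWF meets it up to an additive error of $\delta N$ (Theorem 3).

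We do not claim that the Max-Level rule runs in polynomial time or that it satisfies sPJR. Remark 2 shows that uPJR and the guarantee of Theorem 1 can be obtained together efficiently.

**Related Work.** Approximate versions of uPJR were obtained by Lederer, Peters, and Wąs (2024) and Aziz et al. (2025). Aziz, Lederer, and Sharara (2026) extend uPJR and sPJR to utilities that emphasize the top positions. We keep the original utilities and strengthen the axiom instead.

Both versions of EJR come from the literature on multiple public decisions (Freeman, Kahng, and Pennock 2020; Skowron and Górecki 2022; Chandak, Goel, and Peters 2024). We use the names given to them by Chingoma, Grandi, and Novaro (2024). For independent decisions with arbitrary approval sets, Chandak, Goel, and Peters show that the agreement version is satisfiable and the cohesiveness version is not. Neither result transfers to rankings, where both ballots and outcomes must be transitive. Under general feasibility constraints even the agreement version can fail, so Chingoma, Grandi, and Novaro (2024) and Masařík, Pierczyński, and Skowron (2024) make the claims of a group depend on the constraints. We need no such relaxation.

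Some of our tools also have precedents. Lederer, Peters, and Wąs (2024) derive a group guarantee by comparison with a uniformly random ranking. Lemma 3 uses the model of Mallows (1957). The construction for Theorem 3 is inspired by the layered random posets of Brightwell and Keller (2015), and it uses a union bound over orders in the style of Erdős and Moon (1965).

## 2 Preliminaries

Let $C$ be a set of $m\ge2$ candidates and $N=\binom m2$. A *ranking* is a strict linear order on $C$, and $\bar\tau$ is the reverse of a ranking $\tau$. The *swap distance* $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. The *utility* is $u(\sigma,\tau)=N-d(\sigma,\tau)$. We write $\succ$ for input rankings, $\rhd$ for output rankings, and Greek letters for auxiliary rankings.

Swapping two adjacent candidates changes every utility by exactly one. If a block of consecutive candidates of $\tau$ contains $s$ pairs ordered against $\sigma$, we can make $s$ adjacent swaps inside the block, each of which corrects one such pair.

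A *profile* $R$ gives the rankings non-negative weights that sum to $1$, and an *SWF* selects a ranking for each profile. A *subprofile*, or *group*, is a non-zero function $S$ with $0\le S\le R$. Its *size* $|S|$ is its total weight, and its *members* are the rankings of positive weight. A pair is *disputed* in $S$ if two members order it differently, and $\operatorname{agr}(S)$ is the number of undisputed pairs. We write $S(X)$ for the weight of a set $X$ of rankings, and $S[\,\cdot\,]$ for the weight of the rankings that satisfy the condition in brackets.

### 2.1 Proportionality Axioms

**Definition 1.** Given a profile $R$, a ranking $\rhd$ satisfies

- *uPJR* if $u(\succ,\rhd)\ge\lfloor R(\succ)N\rfloor$ for all $\succ$;
- *agreement-EJR (aEJR)* if every subprofile $S$ has a member with utility at least $\lfloor|S|\cdot\operatorname{agr}(S)\rfloor$;
- *cohesiveness-EJR (cEJR)* if, for all $\ell\in\mathbb N$, every $\ell$-cohesive subprofile has a member with utility at least $\ell$, where $S$ is *$\ell$-cohesive* if $|S|\ge\ell/N$ and $\operatorname{agr}(S)\ge\ell$;
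- *minority representation (MR)* if every subprofile $S$ has a member with utility at least $\min\{\lfloor|S|N\rfloor,\lceil N/2\rceil\}$.

An SWF satisfies an axiom if its output always does. Clearly, cEJR implies aEJR, which implies uPJR.

As in committee voting, a group $S$ *blocks* $\rhd$ if there is a set of at most $|S|N$ ordered pairs such that each member $\succ$ agrees with more than $u(\succ,\rhd)$ of them. The *core* consists of the unblocked rankings. Every ranking in the core satisfies cEJR, and MR rules out all blocking groups of size at most $\frac12$.

**Example 1.** Let $m=10$, so that $N=45$. Give equal weight to the $120$ rankings that begin with $x_1,\dots,x_5$ in this order. All weights are below $1/N$, so every ranking satisfies uPJR. This includes $x_{10},\dots,x_1$, which gives no input ranking a utility above $10$. By contrast, aEJR requires a utility of at least $35$ for some input ranking.

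We will obtain aEJR and MR by bounding a single quantity.

**Definition 2.** The *level* of $\rhd$ for $R$ is the largest $h\in\{0,\dots,N\}$ such that
$$R[u(\cdot,\rhd)<\ell]<\ell/N\qquad\text{for all }\ell\in\{1,\dots,h\}.$$
We denote the highest level of any ranking by $\operatorname{lev}(R)$.

Equivalently, $\rhd$ has level at least $h$ if every subprofile $S$ has a member with utility at least $\min\{\lfloor|S|N\rfloor,h\}$. Thus, MR says that the level is at least $\lceil N/2\rceil$. Moreover, aEJR holds if the level is at least $\lfloor|S|\operatorname{agr}(S)\rfloor$ for all $S$.

### 2.2 Probabilistic Tools

We use the inequality of McDiarmid (1989). Let $f$ be a function of independent random variables such that changing the $i$-th variable changes $f$ by at most $c_i$. Then $f\ge\mathbb Ef+\lambda$ has probability at most $\exp(-2\lambda^2/\sum_ic_i^2)$, and so does $f\le\mathbb Ef-\lambda$.

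Call a random ranking $\tau$ *local* if it is determined by $m$ independent variables, one per candidate, and changing one variable preserves the relative order of all other candidates. For instance, a uniformly random ranking is local, since it arises from sorting by independent uniform keys in $[0,1]$. For a local $\tau$, a fixed $\succ$, and $\zeta>0$, McDiarmid's inequality with $c_i=m-1$ gives
$$\Pr\big[\,|u(\succ,\tau)-\mathbb Eu(\succ,\tau)|>\zeta N\,\big]\le2e^{-\zeta^2m/2}.\tag{1}$$

An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $e^{-\Omega(m)}$, where the implicit constant is absolute. Polynomially many such events hold simultaneously w.o.p. If each fixed input ranking has some property w.o.p., then by Markov's inequality the rankings without the property have total weight at most $N^{-2}$ w.o.p.

From now on, we fix $\kappa=1/400$ and $\eta=10^{-9}$. All proofs assume that $m$ exceeds a sufficiently large absolute constant.

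## 3 Minority Representation

Call a ranking $\tau$ *balanced* if $R[\,|u(\cdot,\tau)-N/2|>\eta N\,]\le N^{-2}$. By (1), a uniformly random ranking is balanced w.o.p., and its level is then at least $(\frac12-\eta)N-1$. The difficulty lies in reaching $\lceil N/2\rceil$ exactly.

If both a ranking and its reverse fail MR, the distribution of utilities has a sparse gap around $N/2$. We first show that such gaps let only little weight cross $N/2$ along a path of rankings. Let $B(\tau)=\{\succ\colon u(\succ,\tau)<N/2\}$.

**Lemma 1.** *Let $\tau_0,\dots,\tau_\Lambda$ be balanced rankings such that consecutive ones differ by an adjacent swap. If none of them and none of their reverses satisfies MR, then*
$$R\big(B(\tau_0)\,\triangle\,B(\tau_\Lambda)\big)\le8\Lambda/N+20\eta.$$

*Proof.* Fix a ranking $\tau$ on the path. Since $\tau$ and $\bar\tau$ fail MR, there are $\ell,\ell'\in\{1,\dots,\lceil N/2\rceil\}$ such that the sets
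$$L=\{\succ\colon u(\succ,\tau)\le\ell-1\}\quad\text{and}\quad U=\{\succ\colon u(\succ,\tau)\ge N-\ell'+1\}$$
satisfy $R(L)\ge\ell/N$ and $R(U)\ge\ell'/N$. Utilities in $L$ are below $N/2$ and utilities in $U$ are above $N/2$. Hence, the sets are disjoint and $g:=N+1-\ell-\ell'\ge1$.

Let $M$ contain all other rankings. Using $\ell,\ell'\le(N+1)/2$, we get
$$R(M)\le g/N,\qquad R(L)\ge\tfrac12-g/N,\qquad R(U)\ge\tfrac12-g/N.$$
Each utility in $U$ exceeds each utility in $L$ by at least $g+1$. Both sets have weight above $N^{-2}$ and $\tau$ is balanced, so $g\le2\eta N$.

Any ordering of the input rankings defines a subprofile $H$ of size $\frac12$, namely the first half of the weight. Write $R_X$ for the restriction of $R$ to a set $X$. If the ordering puts all of $L$ before all of $U$, then
$$\|H-R_L\|_1\le2g/N.\tag{2}$$
Indeed, if $H$ contains all the weight of $L$, the norm is $\frac12-R(L)\le g/N$. Otherwise $H(U)=0$, and the norm is
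$$2H(M)+R(L)-\tfrac12\le R(M)+\tfrac12-R(U)\le2g/N.$$

Call $H$ a *lower half* for $\tau$ if it comes from an ordering by non-decreasing $u(\cdot,\tau)$. Every lower half for $\tau$ satisfies (2). This has two consequences.

(a) Since $L\subseteq B(\tau)\subseteq L\cup M$, every lower half $H$ for $\tau$ satisfies $\|H-R_{B(\tau)}\|_1\le3g/N\le6\eta$.

(b) If $d(\tau,\tau')\le\lceil g/2\rceil$, then no utility in $L$ exceeds a utility in $U$ under $\tau'$. So some lower half $H'$ for $\tau'$ also satisfies (2). Hence, $\|H-H'\|_1\le4g/N$ for every lower half $H$ for $\tau$.

Now start with a lower half for $\tau_0$. Repeatedly advance $\lceil g/2\rceil$ steps along the path, where $g$ belongs to the current ranking, and update the lower half by (b). The last jump is cut off at $\tau_\Lambda$. A full jump changes the lower half by at most $8/N$ times its length, and the last jump changes it by at most $8\eta$. Applying (a) at both ends proves the lemma. ∎

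**Theorem 1.** *For all sufficiently large $m$, every profile $R$ satisfies $\operatorname{lev}(R)\ge\lceil N/2\rceil$. That is, some ranking satisfies MR.*

*Proof.* Let $\tau_0$ be uniformly random and $w=\lfloor\kappa m\rfloor$. Reverse the last $w$ positions by a fixed sequence of $\Lambda=\binom w2\le\kappa^2N$ swaps of adjacent positions. Each ranking on the resulting path is uniformly distributed, so w.o.p. all of them are balanced.

Fix $\succ$. Let $c_j$ count the pairs on which $\succ$ agrees with $\tau_0$, among those formed by the $j$-th candidate from the bottom of $\tau_0$ and a candidate below it. The $c_j$ are independent and uniform on $\{0,\dots,j-1\}$. Put
$$Y=\sum_{j\le w}\Big(c_j-\frac{j-1}2\Big),\qquad Z=\sum_{j>w}\Big(c_j-\frac{j-1}2\Big).$$
Then $u(\succ,\tau_0)=N/2+Z+Y$ and $u(\succ,\tau_\Lambda)=N/2+Z-Y$. So $\succ$ lies in $B(\tau_0)\triangle B(\tau_\Lambda)$ whenever $|Y|>|Z|$.

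The distribution of $(Y,Z)$ does not depend on $\succ$. By Lindeberg's central limit theorem, $6m^{-3/2}(Y,Z)$ converges to a pair of independent centered normal variables with variances $\kappa^3$ and $1-\kappa^3$. Therefore,
$$\Pr[|Y|>|Z|]\to\tfrac2\pi\arcsin(\kappa^{3/2})>7\cdot10^{-5}.$$
For large $m$, the expected weight of $B(\tau_0)\triangle B(\tau_\Lambda)$ thus exceeds $7\cdot10^{-5}$. So this weight exceeds $6\cdot10^{-5}$ with probability at least $10^{-5}$.

On the other hand, $8\kappa^2+20\eta<6\cdot10^{-5}$. By Lemma 1, with probability at least $10^{-5}-o(1)$, some ranking on the path or its reverse satisfies MR. ∎

**Remark 1.** Theorem 1 is tight. For two reverse rankings of weight $\frac12$ each, level $\lceil N/2\rceil+1$ would require utilities of at least $\lfloor N/2\rfloor$ and $\lceil N/2\rceil+1$, but the two utilities sum to $N$. Some lower bound on $m$ is also necessary. For the three cyclic shifts of $x_1,x_2,x_3$ with equal weights, every output yields the utilities $3,1,1$ or $0,2,2$, and both violate MR.

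## 4 The Max-Level Rule and aEJR

The *Max-Level rule* returns a ranking of highest level among those that satisfy uPJR, with ties broken arbitrarily. It is well defined because every profile admits a ranking that satisfies uPJR (Lederer 2025, Proposition 4.2 and Theorem 4.5). We need that result only for small $m$.

To analyze the rule, we show that $\operatorname{lev}(R)\ge\lfloor|S|\operatorname{agr}(S)\rfloor$ for every subprofile $S$. Theorem 1 covers $|S|\le\frac12$, so it remains to treat majorities. Throughout this section, we write
$$\alpha=|S|,\qquad k=\operatorname{agr}(S),\qquad I=N-k,\qquad T=R-S.$$

We begin with majorities that are not too large. Starting from a random ranking, we sort a block of little-disputed candidates in favor of $S$. Swaps of disputed pairs may be wasted, but almost every member of $S$ is compensated by the random placement of the heavily disputed candidates.

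**Lemma 2.** *For all sufficiently large $m$, if $\frac12<\alpha\le\frac{24}{25}$, then $\operatorname{lev}(R)\ge\lfloor\alpha k\rfloor$.*

*Proof.* Fix a member $\sigma$ of $S$. Let $\theta=2\alpha-1$ and $t=\lfloor(1-\alpha)N+\frac14\rfloor$, so that $t\le N/2$. For a ranking $\tau$, let $a(\tau)$ count the undisputed pairs on which $\tau$ agrees with $\sigma$, and let
$$b(\tau)=\frac1{|T|}\sum_\succ T(\succ)\,u(\succ,\tau).$$
Since $a(\tau)+a(\bar\tau)=k$ and $b(\tau)+b(\bar\tau)=N$, every ranking or its reverse satisfies
$$a(\tau)+b(\tau)\ge(k+N)/2.\tag{3}$$

*Step 1: Choosing the block.* View the disputed pairs as the edges of a graph on $C$, and let $e(X)$ count the edges inside a set $X$. Put $C_m=C$. For $j=m,\dots,1$, let $y_j$ have maximum degree in the graph induced on $C_j$, and put $C_{j-1}=C_j\setminus\{y_j\}$. Then $e(C_{j-1})\le(1-\frac2j)e(C_j)$ for $j\ge2$, which gives $e(C_j)\le I\binom j2/N$.

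Let $w_0=\lfloor\sqrt\theta\,m\rfloor$, $w=w_0+\lfloor\kappa m\rfloor$, and $W=C_w$. Since $\theta\le\frac{23}{25}$, we have $m-w\ge m/30$. Let $\Delta$ be the maximum degree of the graph induced on $W$. Then
$$e(W)\le e(C_{w_0})+\kappa m\Delta\le\theta I+\kappa m\Delta.\tag{4}$$
Moreover, each $y_j$ with $j>w$ has at least $\Delta$ neighbors in $C_{j-1}$.

*Step 2: A random ranking.* Order $W$ by independent uniform keys. For $j=w+1,\dots,m$, toss a fair coin to place $y_j$ above or below all of $C_{j-1}$. Call the resulting distribution $\mathcal D$. It is local and invariant under reversal, so all expected utilities equal $N/2$.

An index $j>w$ is *favorable* for $\succ$ if the sampled ranking agrees with $\succ$ on at least half of the disputed pairs between $y_j$ and $C_{j-1}$. For fixed $\succ$, these events are independent, and each has probability at least $\frac12$. Call $\succ$ *regular* if its utility is within $\eta N$ of $N/2$ and it has at least $m/70$ favorable indices.

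We call the sampled ranking *good* if it has the following properties.

- (G1) The irregular rankings have $R$-weight at most $N^{-2}$.
- (G2) At most $\theta I/2+\frac32\kappa m\Delta$ disputed pairs inside $W$ are ordered against $\sigma$.
- (G3) At least $(\theta/2+\kappa^2/3)N$ pairs inside $W$ are ordered against $\sigma$.
- (G4) At least $\kappa^2N/9$ pairs among the first $\lfloor w/2\rfloor$ candidates of $W$ are ordered against $\sigma$. The same holds for the last $\lfloor w/2\rfloor$ candidates of $W$.

Each property holds w.o.p. by McDiarmid's inequality:

- For (G1), use (1) and the fact that the expected number of favorable indices is at least $m/60$.
- The count in (G2) is zero if $\Delta=0$. Otherwise, it has mean $e(W)/2$ and each key affects it by at most $\Delta$. So it exceeds $e(W)/2+\kappa m\Delta$ with probability at most $e^{-2\kappa^2m}$, and we apply (4).
- The count in (G3) has mean $\frac12\binom w2\ge(\theta/2+\kappa^2/2-o(1))N$, and each key affects it by less than $m$.
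- For (G4), condition on the set of candidates in the half. Their order is uniform, so the count has mean at least $(\kappa^2/8-o(1))N$ and is concentrated as for (G3).

*Step 3: The starting point.* We construct a ranking $\tau$ satisfying (3) such that $s:=\lfloor b(\tau)-t+\frac12\rfloor$ is non-negative and some consecutive block $W'\subseteq W$ contains at least $s$ pairs ordered against $\sigma$. This ranking will be good, or it will arise from a good ranking by moving one $y_j$ with $j>w$ within the block $C_j$.

First, suppose that $\theta\ge\kappa^2/10$. Take a good ranking whose reverse is also good, and let $\tau$ be one of the two that satisfies (3). By (G1) and $|T|\ge\frac1{25}$, we have $|b(\tau)-N/2|\le\eta N+1$. Since $\eta<\kappa^2/20$, it follows that $0\le s\le\theta N/2+\eta N+3$. By (G3), we can take $W'=W$.

Next, suppose that $\theta<\kappa^2/10$. Sample a ranking from $\mathcal D$, reverse $W$ by a fixed sequence of swaps of adjacent positions, and then flip the coins one at a time. This process ends at the reverse of the sample. Each of its at most $N+m+1$ stages has distribution $\mathcal D$, as does the reverse of each stage. We can therefore fix a sample for which all these rankings are good.

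Refine each coin flip into adjacent swaps that carry $y_j$ through $C_{j-1}$. Along the refined path, $b$ changes by at most one per step, and its first and last values sum to $N$. So some ranking $\tau$ on the path has $|b(\tau)-N/2|\le\frac12$. Replacing $\tau$ by its reverse if necessary, we also get (3).

Now $0\le s\le\theta N/2+2\le\kappa^2N/9$. The moved candidate interrupts at most one of the two halves of $W$ in (G4), and we take an uninterrupted half as $W'$.

In both cases, "regular" refers from now on to the good ranking from which $\tau$ arises. Moving one $y_j$ changes each utility by less than $m$ and affects no index other than $j$. Hence, every regular $\succ$ satisfies
$$|u(\succ,\tau)-N/2|\le2\eta N.\tag{5}$$
It also agrees with $\tau$ on at least $(\frac m{70}-1)\frac\Delta2\ge\frac{m\Delta}{150}$ disputed pairs that are not inside $W$.

*Step 4: The utility of $S$.* Obtain $\rhd$ from $\tau$ by $s$ adjacent swaps inside $W'$, each of which corrects a pair ordered against $\sigma$. By the definition of $s$,
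$$t-\tfrac12\le b(\tau)-s<t+\tfrac12.\tag{6}$$
Property (G2) bounds the number of swaps that concern disputed pairs, and every other swap increases $a$ by one. Using $\frac32\kappa<\frac1{150}$, (3), and (6), every regular member $\succ$ of $S$ therefore has
$$
\begin{aligned}
u(\succ,\rhd)&\ge a(\tau)+s-\frac{\theta I}2-\frac32\kappa m\Delta+\frac{m\Delta}{150}\\
&\ge\frac{k+N}2-(1-\alpha)N-\frac34-\Big(\alpha-\frac12\Big)(N-k)\\
&=\alpha k-\frac34.
\end{aligned}
$$
Utilities are integers, so $u(\succ,\rhd)\ge\lfloor\alpha k\rfloor$.

*Step 5: The level of $\rhd$.* Suppose that $R[u(\cdot,\rhd)<\ell]\ge\ell/N$ for some $1\le\ell\le\lfloor\alpha k\rfloor$. Let $T'$ be the restriction of $T$ to the rankings with $u(\cdot,\rhd)<\ell$. By Step 4 and (G1), $|T'|\ge\ell/N-N^{-2}$. The definition of $t$ then gives
$$\ell\le t\qquad\text{and}\qquad|T|-|T'|\le(t+1-\ell)/N.$$

All members of $T'$ have $u(\cdot,\tau)\le\ell-1+s$, and one of them is regular because $|T'|>N^{-2}$. By (5), every regular ranking has $u(\cdot,\tau)\le\ell-1+s+4\eta N$. The irregular rankings have weight at most $N^{-2}$ and utility at most $N$. Averaging over $T$ and using $|T|\ge\frac1{25}$, we obtain
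$$b(\tau)-s\le\ell-1+100\eta\,(t+1-\ell)+\frac{25}N\le t-1+100\eta+\frac{25}N.$$
This contradicts (6). Hence, $\rhd$ has level at least $\lfloor\alpha k\rfloor$. ∎

For larger majorities, the quota of $T$ may be smaller than the fluctuations of a random ranking, so Step 5 no longer applies. The next lemma protects a small group while staying close to any prescribed ranking.

**Lemma 3.** *Let $m$ be sufficiently large, $|T|\le\frac1{25}$, and $t=\lfloor|T|N\rfloor$. For every ranking $\sigma$, there is a ranking $\rhd$ with $d(\sigma,\rhd)\le t$ and $T[u(\cdot,\rhd)<\ell]<\ell/N$ for all integers $\ell\ge1$.*

*Proof.* The inequality is automatic for $\ell>t$. In particular, we can take $\rhd=\sigma$ if $t=0$. Otherwise, let $w=\lceil10t/m\rceil\le m/4$ and $q=1-\frac2{3w}$, so that $q^w\ge\frac13$. Draw $\tau$ with probability proportional to $q^{d(\sigma,\tau)}$.

We first show that $d(\sigma,\tau)\ge t$ w.o.p. Counting disagreements position by position, $d(\sigma,\tau)$ is a sum of independent variables $c_j\in\{0,\dots,j-1\}$, $j=1,\dots,m$, where $\Pr[c_j=c]$ is proportional to $q^c$. For $j\ge m/2\ge2w$, we have $\Pr[c_j\ge w]\ge q^w\Pr[c_j<w]$, so $\Pr[c_j\ge w]\ge\frac14$. Hence, w.o.p. at least $m/10$ of the $c_j$ are at least $w$, and then $d(\sigma,\tau)\ge t$.

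Next, $u(\succ,\tau)$ is the distance from $\tau$ to the reverse of $\succ$. By symmetry, $\sum_\tau q^{u(\succ,\tau)}=\sum_\tau q^{d(\sigma,\tau)}$ for every $\succ$. Thus,
$$\Phi=\sum_\succ T(\succ)\,q^{\,u(\succ,\tau)-d(\sigma,\tau)+t}$$
has mean $|T|q^t<(t+1)q^t/N$. Let $\mu=\min_{1\le\ell\le t}\ell q^{\ell-1}/N$. By log-concavity, this minimum is attained at $\ell=1$ or $\ell=t$. Markov's inequality gives
$$\Pr[\Phi\ge\mu]\le\max\{(t+1)q^t,\ (1+1/t)q\}.$$
If $w=1$, both terms are at most $\frac23$. If $w\ge2$, then $w\le20t/m$, so
$$(t+1)q^t\le Ne^{-m/30}\quad\text{and}\quad(1+1/t)q\le e^{\frac{20}{wm}-\frac2{3w}}\le e^{-\frac1{2w}}\le e^{-2/m}.$$
For large $m$, the events $d(\sigma,\tau)\ge t$ and $\Phi<\mu$ therefore hold together with probability at least $1/m$.

Take such a $\tau$, and obtain $\rhd$ by $d(\sigma,\tau)-t$ adjacent swaps toward $\sigma$. Then $d(\sigma,\rhd)=t$. Each utility drops by at most the number of swaps, so $\sum_\succ T(\succ)q^{u(\succ,\rhd)}\le\Phi<\mu$. If $T[u(\cdot,\rhd)<\ell]\ge\ell/N$ held for some $\ell\le t$, this sum would be at least $\ell q^{\ell-1}/N\ge\mu$, a contradiction. ∎

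**Lemma 4.** *For all sufficiently large $m$, if $\alpha>\frac{24}{25}$, then $\operatorname{lev}(R)\ge\lfloor\alpha k\rfloor$.*

*Proof.* By Theorem 1, we may assume that $\alpha k>N/2$. Call a ranking *compatible* if it agrees with $S$ on all undisputed pairs. Call two rankings *far* if their distance is at least $\alpha I+1$. We claim that there is a compatible $\sigma$ such that the members far from $\sigma$ have $S$-weight at most $\frac13$.

Take any member $\sigma_0$. If no member is far from it, the claim holds. Otherwise, let $\sigma_2$ be a far member and $D=d(\sigma_0,\sigma_2)$. Then $I\ge1$ and $D\ge2$. Let $\sigma_1$ lie at distance $\lfloor D/2\rfloor$ from $\sigma_0$ on a shortest path to $\sigma_2$. These three rankings are compatible, and their pairwise distances are at least $D/3>2(1-\alpha)I$.

A member far from two of them would give a triangle of compatible rankings with perimeter greater than $2\alpha I+2(1-\alpha)I=2I$. This is impossible, because only disputed pairs contribute to the perimeter, and each contributes at most two. So the three sets of far members are disjoint, which proves the claim.

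Apply Lemma 3 to $\sigma$ and $T$. The resulting ranking satisfies $u(\succ,\rhd)\ge\alpha N-d(\succ,\sigma)$ for all $\succ$. Hence, every member of $S$ has utility at least
$$\alpha N-I=\alpha k-(1-\alpha)I>0.46N.$$
Members that are not far from $\sigma$ have utility greater than $\alpha k-1$, and so at least $\lfloor\alpha k\rfloor$.

For $\ell\le0.46N$, only $T$ contributes to $R[u(\cdot,\rhd)<\ell]$, so this weight is below $\ell/N$. For $0.46N<\ell\le\lfloor\alpha k\rfloor$, the weight is at most $\frac13+\frac1{25}<\ell/N$. ∎

We can now prove our main result.

**Theorem 2.** *The Max-Level rule satisfies uPJR for every $m$. There is an absolute constant $m_0$ such that, for all $m\ge m_0$, it also satisfies aEJR and MR.*

*Proof.* The first claim holds by definition. For large $m$, Theorem 1 and Lemmas 2 and 4 give
$$\operatorname{lev}(R)\ge\max\Big\{\lceil N/2\rceil,\ \max_S\lfloor|S|\operatorname{agr}(S)\rfloor\Big\}.$$
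Thus, every ranking of level $\operatorname{lev}(R)$ satisfies MR and aEJR. In particular, it satisfies uPJR, so the Max-Level rule returns such a ranking. ∎

**Remark 2.** Let $m\ge m_0$, and let the profile be given as a list of rankings with rational weights. Each construction above takes expected polynomial time and succeeds with probability $\Omega(1/m)$. Success can be checked by computing the level. We can thus reach level $\max\{\lceil N/2\rceil,\lfloor|S|\operatorname{agr}(S)\rfloor\}$ in expected polynomial time for any *given* $S$. Taking the heaviest input ranking as $S$ yields a ranking that satisfies both uPJR and MR.

## 5 Approximability and Impossibility of cEJR

By MR, the Max-Level rule meets the demands of cEJR for all $\ell\le\lceil N/2\rceil$ when $m$ is large. For majorities, we first prove an asymptotically optimal guarantee in terms of the distance of the members from a common center. Let $\zeta=4\sqrt{(\ln m)/m}$, so that the bound in (1) equals $2m^{-8}$.

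**Proposition 1.**

(a) *Let $m$ be sufficiently large. Suppose that $|S|=\alpha\ge\frac12$ and that all members of $S$ are within distance $\gamma$ of a ranking $\sigma$. Then the Max-Level rule gives some member of $S$ a utility of at least $\lfloor\alpha N-(2\alpha-1)\gamma-3\zeta N\rfloor$.*

(b) *Fix $\alpha\in(\frac12,1)$ and $\beta\in(0,\frac12)$. For all sufficiently large $m$, there are a profile and a ranking $\sigma$ with the following property. For every ranking satisfying uPJR, there is a subprofile of size $\alpha$ whose members are all within distance $(\beta+\zeta)N$ of $\sigma$ and have utility at most $\alpha N-(2\alpha-1)\beta N+\zeta N+2$.*

*Proof.* For $\theta\in[0,1]$, give the candidates independent uniform keys in $[0,1]$. Let $\tau_\theta$ list the candidates with keys at most $\sqrt\theta$ in the order of $\sigma$, followed by the others in the order of their keys. This random ranking is local, and every $\succ$ satisfies
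$$\mathbb Eu(\succ,\tau_\theta)=\theta\,u(\succ,\sigma)+(1-\theta)N/2.\tag{7}$$

(a) Put $h=\alpha N-(2\alpha-1)\gamma-3\zeta N$. The rule attains level $\operatorname{lev}(R)$ and $h\le\alpha N$, so it suffices to show that $\operatorname{lev}(R)\ge\lfloor h\rfloor$. Let $\theta=2\alpha-1-4\zeta$. If $\theta<0$, then $h<N/2$ and Theorem 1 applies.

Otherwise, (1) yields an outcome of $\tau_\theta$ for which all utilities are within $\zeta N$ of their means, except for rankings of total weight below $1/N$. By (7), every non-exceptional ranking has utility at least $(1-\alpha)N+\zeta N\ge(1-\alpha)N+1$. Every non-exceptional member of $S$ has utility at least $h$.

For $\ell\le(1-\alpha)N+1$, the weight of the rankings with utility below $\ell$ is thus less than $1/N$. For larger $\ell\le h$, it is less than $1-\alpha+1/N<\ell/N$.

(b) Distribute weight $\alpha+1/N$ according to the law of $\tau_{1-2\beta}$, and give the remaining weight to $\bar\sigma$. If $\rhd$ satisfies uPJR, then $u(\sigma,\rhd)\le\alpha N+2$. By (7),
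$$\mathbb Ed(\tau_{1-2\beta},\sigma)=\beta N\quad\text{and}\quad\mathbb Eu(\tau_{1-2\beta},\rhd)\le\alpha N-(2\alpha-1)\beta N+2.$$
By (1), both quantities are within $\zeta N$ of their means, except with probability below $1/N$. Discarding the exceptions leaves weight at least $\alpha$. ∎

**Corollary 1.** *For all sufficiently large $m$, the Max-Level rule gives some member of every $\ell$-cohesive subprofile a utility of at least $0.82\,\ell$.*

*Proof.* By MR, we may assume that $\alpha:=\ell/N>\frac12$. Scale the subprofile down to size $\alpha$. Its members are within distance $(1-\alpha)N$ of each other. Proposition 1(a) gives a utility of at least
$$\big(2\alpha-2+1/\alpha-o(1)\big)\ell\ge\big(2\sqrt2-2-o(1)\big)\ell,$$
and $2\sqrt2-2>0.82$. ∎

Finally, we show that a constant-factor loss is unavoidable. We arrange the candidates in layers. A majority follows the order of the layers except for a few swaps between neighboring layers, and a minority reverses this order. The swaps form a sparse random pattern. An output can match most of them only by heavily mixing the layers, which costs the majority too much.

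**Theorem 3.** *There is a constant $\delta>0$ such that, for all sufficiently large $m$, some profile has the following property. For every ranking $\rhd$, there are an integer $\ell$ and an $\ell$-cohesive subprofile whose members all have utility less than $\ell-\delta N$. In particular, no ranking satisfies cEJR for this profile, and its core is empty.*

*Proof.* *Step 1: A sparse random pattern.* For a linear order on $2n$ symbols $v_1,\dots,v_n,v'_1,\dots,v'_n$, let $s(a,b)=1$ if $v'_b$ is above $v_a$, and $s(a,b)=-1$ otherwise. We claim that there are $n\ge100$ and $E\subseteq[n]^2$ such that every linear order satisfies
$$\sum_{(a,b)\in E}s(a,b)\le\frac1{10}\sum_{(a,b)\in[n]^2}s(a,b)+\frac{n^2}{100}.\tag{8}$$
Include each pair in $E$ independently with probability $\frac1{10}$. A fixed order violates (8) with probability at most $e^{-n^2/5000}$, and $(2n)!\,e^{-n^2/5000}<1$ for large $n$. This proves the claim.

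Fix such $n$ and $E$. An order with $s\equiv1$ shows that $|E|\le0.11n^2$. We also fix a multiple $r$ of $1000$ so large that
$$\exp\Big(-\frac{2r}{10^6n^4}\Big)\le\delta:=\frac1{2000\,rn^2}.$$

*Step 2: The profile.* Let $m\ge rn$ and $c=\lfloor m/(rn)\rfloor$. Form disjoint blocks $X_{i,a}$ of $c$ candidates each, for $i\in[r]$ and $a\in[n]$. *Layer* $i$ consists of $X_{i,1},\dots,X_{i,n}$. Fix an order inside each block and an order of the leftover candidates.

The random ranking $\rho$ lists the layers $1,\dots,r$ and then the leftover candidates. The blocks of each layer appear in a uniformly random order, independently across layers.

We obtain $\rho^+$ from $\rho$ as follows. For each $i<r$, let $X_{i,a}$ be the last block of layer $i$ and $X_{i+1,b}$ the first block of layer $i+1$. Exchange these two blocks if $(a,b)\in E$. Different exchanges involve different blocks.

All outcomes of $\rho^+$ agree outside a set of
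$$I=c^2\Big(r\binom n2+(r-1)|E|\Big)\le0.61\,c^2rn^2$$
pairs, and so do all outcomes of $\bar\rho$. Note that $I\le N/2$. The profile $R$ distributes weight $1-I/N$ according to the law of $\rho^+$ and weight $I/N$ according to the law of $\bar\rho$.

*Step 3: One side falls short in expectation.* Fix $\rhd$ and put $\lambda=c^2r/1000$. We claim that
$$\mathbb Eu(\rho^+,\rhd)\le N-I-4\lambda\qquad\text{or}\qquad\mathbb Eu(\bar\rho,\rhd)\le I-4\lambda.\tag{9}$$
Let $D=\mathbb Ed(\rho,\rhd)$ and $G=D-\mathbb Ed(\rho^+,\rhd)$. The two expectations in (9) equal $N-D+G$ and $D$, respectively.

There are $(r-1)c^2n^2$ pairs of candidates from consecutive layers. Let $z$ be the fraction of them that $\rhd$ orders against the order of the layers. Pairs from different blocks of one layer are ordered each way by $\rho$ with probability $\frac12$, so
$$D\ge c^2\Big(\frac r2\binom n2+(r-1)zn^2\Big).\tag{10}$$

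Give a pair in $X_{i,a}\times X_{i+1,b}$ the sign $+1$ if $\rhd$ ranks its second candidate higher, and $-1$ otherwise. Let $s_i(a,b)$ be the average of these signs. Choosing a uniformly random representative of each block shows that $s_i$ is an average of sign functions of linear orders. Hence, $s_i$ satisfies (8). Each $(a,b)$ occurs at boundary $i$ with probability $1/n^2$, so
$$G=\frac{c^2}{n^2}\sum_{i<r}\sum_{(a,b)\in E}s_i(a,b)\le c^2(r-1)\Big(\frac{2z-1}{10}+\frac1{100}\Big).\tag{11}$$

If $z\ge\frac25$, then (10) gives $D\ge0.64\,c^2rn^2$ and (11) gives $G\le c^2r$. Thus $D-G\ge I+4\lambda$. If $z<\frac25$, then (11) gives $G\le-c^2(r-1)/100\le-8\lambda$, so $D\le I-4\lambda$ or $D-G\ge I+4\lambda$. This proves (9).

*Step 4: Almost all of that side falls short.* Take a side for which the inequality in (9) holds. Its weight is $\ell_0/N$ with $\ell_0\in\{N-I,I\}$, and its expected utility is at most $\ell_0-4\lambda$.

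The utility is a function of $r$ independent layer orders. Changing one of them affects at most $c^2(\binom n2+4)\le c^2n^2$ pairs. By McDiarmid's inequality, the utility exceeds $\ell_0-3\lambda$ with probability at most
$$\exp\Big(-\frac{2\lambda^2}{rc^4n^4}\Big)=\exp\Big(-\frac{2r}{10^6n^4}\Big)\le\delta.$$
Since $m\le2crn$, we have $N\le2c^2r^2n^2$, and so $\delta N\le\lambda$.

Let $\ell=\ell_0-\lambda$, which is a positive integer. Remove from this side all rankings with utility above $\ell_0-3\lambda$. The remaining subprofile has size at least $\ell_0/N-\delta\ge\ell/N$, and it agrees on at least $N-I\ge\ell$ pairs. It is therefore $\ell$-cohesive, but its members have utility at most $\ell-2\lambda<\ell-\delta N$. Any $\ell$ of its common comparisons witness that it blocks $\rhd$. ∎

## 6 Conclusion

For sufficiently many candidates, the proportionality guarantee of Lederer (2025) extends from single rankings to groups with no additive loss. The Max-Level rule satisfies aEJR and gives some member of every minority the full quota of that minority. The literal committee versions of EJR and core stability, on the other hand, cannot be guaranteed.

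Three questions remain open. First, our proofs need a very large $m$. Remark 1 shows that MR fails for $m=3$, but aEJR might be satisfiable for every $m$. Second, we do not know whether aEJR can be achieved in polynomial time, or together with sPJR. Third, the best asymptotic approximation factor for cEJR lies between $2\sqrt2-2$ and $1-\delta$, and its exact value is unknown.

## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. 2017. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2), 461–485.
- H. Aziz, P. Lederer, D. Peters, J. Peters, and A. Ritossa. 2025. Committee monotonicity and proportional representation for ranked preferences. arXiv:2406.19689.
- H. Aziz, P. Lederer, and R. Sharara. 2026. Proportional rank aggregation with generalized Kemeny utilities. arXiv:2612.08922.
- G. Brightwell and M. T. Keller. 2015. The reversal ratio of a poset. *Order* 32.
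- N. Chandak, S. Goel, and D. Peters. 2024. Proportional aggregation of preferences for sequential decision making. *AAAI*. arXiv:2306.14858.
- J. Chingoma, U. Grandi, and A. Novaro. 2024. Proportionality for constrained public decisions. arXiv:2409.02609.
- P. Erdős and J. W. Moon. 1965. On sets of consistent arcs in a tournament. *Canadian Mathematical Bulletin* 8.
- R. Freeman, A. Kahng, and D. M. Pennock. 2020. Proportionality in approval-based elections with a variable number of winners. *IJCAI*.
- P. Lederer. 2025. Proportional representation in rank aggregation. arXiv:2508.16177.
- P. Lederer, D. Peters, and T. Wąs. 2024. The Squared Kemeny rule for averaging rankings. arXiv:2404.08474.
- C. L. Mallows. 1957. Non-null ranking models. I. *Biometrika* 44.
- T. Masařík, G. Pierczyński, and P. Skowron. 2024. A generalised theory of proportionality in collective decision making. arXiv:2307.06077.
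- C. McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.
- P. Skowron and A. Górecki. 2022. Proportional public decisions. *AAAI*.
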